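# A short proof of FDR control for the synthetic data filter in change-point detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic data (SD) filter of Sun, Bi and Liu screens candidate change-points by comparing a CUSUM statistic with a Gaussian multiplier copy. Their main theorem states that the filter controls the false discovery rate (FDR) asymptotically. This paper gives a short, self-contained proof of that theorem and of its high-dimensional version. The observations are independent, and the scores, evaluated at a fixed reference vector, are uniformly nondegenerate and sub-exponential. With $2n$ observations, dimension $d$ and trimming parameter $\underline s$, the conditional FDR exceeds its target by at most $C\{\log^7(nd)/\underline s\}^{1/9}$, with probability at least $1-n^{-2}$. This holds for every $\ell_q$ norm when $d$ is fixed, and for the $\ell_\infty$ norm when $d$ grows. The proof exchanges the real and synthetic data inside a logistic function and invokes no central limit or bootstrap theorem. It needs no assumption on the accuracy or spacing of the candidates.

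## Introduction

Algorithms for multiple change-point (MCP) detection often return spurious candidates, which a second stage should remove. Chen et al. [1] combined order-preserving sample splitting [2] with the knockoff+ threshold [3] for this purpose. Sun et al. [4] proposed the SD filter, which compares a CUSUM statistic $T_k$ from the even observations with a multiplier statistic $\tilde T_k$ from the odd observations. Their Theorem 3.1 gives asymptotic FDR control in fixed dimension, and their Theorem 3.2 treats growing dimension with the $\ell_\infty$ norm.

The route indicated in [4] passes through a bound on the Kolmogorov distance between $T_k$ and $\tilde T_k$. That bound rests on high-dimensional Gaussian approximation [5,6]; see Yu & Chen [7] for the CUSUM case. Besides the weight of this machinery, there is a second difficulty. An additive error can accumulate over many candidates, so a Kolmogorov bound alone does not yield FDR control (Remark 3.1). Relative errors for maxima have been obtained by Kuchibhotla et al. [8], Chernozhukov & Chetverikov [9], and Wu et al. [10]. Those results concern exceedance probabilities, whereas the negative tail of $T_k-\tilde T_k$ also involves small values of $T_k$.

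This paper bypasses distributional approximation and compares the two tails of $W_k=T_k-\tilde T_k$ directly. The proof has three parts.

1. A leave-one-out argument reduces FDR control to the inequality $\Pr(W_k>t)\le(1+o(1))\Pr(W_k<-t)+O(n^{-2})$.
2. The first three derivatives of the logistic function are bounded by the function itself. Interpolating between the real and synthetic data therefore gives a differential inequality $|m'|\le o(1)\,m$, so the two can be exchanged at a multiplicative cost. This one computation handles non-Gaussianity, covariance estimation and both tails.
3. After the exchange, the large term is the synthetic one. It is a Gaussian maximum, and an elementary hazard bound removes the smoothing.

The individual tools have precedents. The leave-one-out argument is that of Barber et al. [11], and Zhang & Chen [12] obtained FDR control from an exact tail inequality. The smooth maximum, the interpolation and the stability of the derivatives come from Chatterjee [13] and Chernozhukov et al. [5]. Gaussian hazard bounds appear in [8,9], and the decomposition used below follows the anti-concentration arguments of [14,15]. Obtaining ratio bounds from a log-Lipschitz smoothing kernel is familiar from differential privacy [16]. The contribution here is the logistic exchange and the resulting proof.

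The text of [4] available to me contains no proofs, and I know of no other proof of these theorems. The comparison of simplicity is therefore with the route that [4] describes. Beyond calculus, the proof below uses only Gaussian integration by parts, Bernstein's inequality, the Mills-ratio bound and the volume bound for nets.

## The synthetic data framework for MCP

Let $\mathbf z_1,\dots,\mathbf z_{2n}$, $n\ge3$, be independent, with a law that is constant between consecutive change-points. As in [4, Eq. (4)], a given, nonrandom reference vector $\boldsymbol\gamma$ defines scores in $\mathbb R^d$,

$$\mathbf s_\gamma(\mathbf z_i)=\boldsymbol\mu_i+\boldsymbol\zeta_i,\qquad \mathrm E\boldsymbol\zeta_i=0.$$

In the mean-change model with squared loss, the statistics below do not depend on $\boldsymbol\gamma$, so a fitted $\boldsymbol\gamma$ is covered as well.

Time is indexed by the pairs $(\mathbf z_{2i-1},\mathbf z_{2i})$, $i\le n$, and a change between $\mathbf z_\tau$ and $\mathbf z_{\tau+1}$ is placed at $\lceil\tau/2\rceil$. Superscripts $O$ and $E$ mark the odd and even members of a pair. An arbitrary algorithm applied to the odd sample $\mathcal Z^O$ returns candidates $0<\hat\tau_1<\dots<\hat\tau_{\hat K}<n$. With $\hat\tau_0=0$ and $\hat\tau_{\hat K+1}=n$, these define disjoint blocks

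$$G_k=\big[\lceil(\hat\tau_{k-1}+\hat\tau_k)/2\rceil,\ \lceil(\hat\tau_k+\hat\tau_{k+1})/2\rceil\big),\qquad n_k=|G_k|,\qquad \bar n=\max_k n_k .$$

**Definition 2.1 (False discovery).** *The set $\mathcal I_0$ consists of the indices $k$ for which $G_k$ contains no change-point.*

For $k\in\mathcal I_0$, all odd and even observations in $G_k$ have the same law.

### Synthetic data generating process

Let $\underline s\ge1$ be the deterministic trimming parameter of [4, Eq. (10)]. This is the meaning of $\underline s$ in the discussion of Theorem 3.1 there, although Lemma 3.1 of [4] reuses the symbol. Label the points of $G_k$ as $1,\dots,n_k$. For $\underline s<s\le n_k-\underline s$, put

$$a_{is}=\sqrt{\frac{s(n_k-s)}{n_k}}\left(\frac{1\{i\le s\}}{s}-\frac{1\{i>s\}}{n_k-s}\right).$$

These weights satisfy

$$\sum_i a_{is}=0,\qquad \sum_i a_{is}^2=1,\qquad |a_{is}|\le \underline s^{-1/2}. \tag{1}$$

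Let $\bar{\mathbf s}^O_{i,s}$ be the average of the odd scores on the same side of $s$ as $i$. Draw independent $N(0,1)$ multipliers $\xi_i$, independently of the data and afresh for each block. For $q\in[1,\infty]$, define

$$T_k=\max_s\Big\|\sum_i a_{is}\mathbf s_i^E\Big\|_q,\qquad \tilde T_k=\max_s\Big\|\sum_i a_{is}\xi_i(\mathbf s_i^O-\bar{\mathbf s}^O_{i,s})\Big\|_q .$$

Both are set to zero if no $s$ is admissible.

### FDR control via SD filter

The filter uses either $W_k=T_k-\tilde T_k$ or the side-information version, in which $W_k$ is multiplied by the CUSUM statistic of the odd sample on $G_k$. For $\alpha\in(0,1)$, write $N_\pm(t)=\#\{k:\pm W_k>t\}$ and set

$$\theta=\min\{t\ge0:\ 1+N_-(t)\le\alpha N_+(t)\},\qquad \mathcal T=\{k:W_k>\theta\}, \tag{2}$$

with $\min\emptyset=\infty$. This selects the same set as the usual knockoff+ rule with weak inequalities and positive thresholds: move each threshold to the preceding point of $\{0,|W_1|,\dots,|W_{\hat K}|\}$. The false discovery proportion is $\mathrm{FDP}=|\mathcal T\cap\mathcal I_0|/(|\mathcal T|\vee1)$.

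## Theoretical results

### Asymptotic theory for FDR control

One condition suffices.

**Condition 3.1 (Variance and tails).** *There are constants $\underline b,\bar b>0$ such that, for every $i$ and every Euclidean unit vector $\boldsymbol\vartheta$,*

$$\mathrm E(\boldsymbol\vartheta^\top\boldsymbol\zeta_i)^2\ge\underline b,\qquad \mathrm E\exp(|\boldsymbol\vartheta^\top\boldsymbol\zeta_i|/\bar b)\le2 .$$

These are parts (1) and (3) of Condition 3.1 in [4]. Conditions 3.2 and 3.3 of that paper are not needed.

Write $\Pr^*$ for probability given $\mathcal Z^O$, and put

$$L=\log(nd),\qquad \varepsilon=L^7/\underline s .$$

Positive constants $C,c_0$ depend only on $\underline b,\bar b$ and, **when $q<\infty$, on $d$**. The value of $C$ may change between occurrences.

**Lemma 3.1 (Relative symmetry).** *Assume Condition 3.1 and $\varepsilon\le c_0$. With probability at least $1-n^{-2}$, for all $k\in\mathcal I_0$ and $t\ge0$,*

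$$\Pr{}^*(W_k>t)\le(1+C\varepsilon^{1/9})\Pr{}^*(W_k<-t)+Cn^{-2}.$$

**Theorem 3.1.** *Under Condition 3.1, either version of the SD filter satisfies, with probability at least $1-n^{-2}$,*

$$\mathrm E[\mathrm{FDP}\mid\mathcal Z^O]\le\alpha+C\varepsilon^{1/9}.$$

Theorems 3.1 and 3.2 of [4] follow, with their original growth conditions.

**Corollary 3.1.** *Assume Condition 3.1 and one of the following:*

*(i) $d$ is fixed, $q\in[1,\infty]$, and $\log^7(\hat K\bar n)/\underline s\to0$;*

*(ii) $q=\infty$, $d$ may grow, and $\log^7(\hat K\bar nd^2)/\underline s\to0$.*

*Then $\limsup_{n\to\infty}\mathrm E[\mathrm{FDP}\mid\mathcal Z^O]\le\alpha$ almost surely, for every $\alpha\in(0,1)$.*

**Remark 3.1.** Lemma 3.1 cannot be replaced by a Kolmogorov bound alone. Take $K$ independent null pairs with independent components. Let $\tilde T_k$ be uniform on $[0,1]$, and let $T_k$ be uniform on $[0,1]$ with probability $1-\kappa$ and equal to $3$ otherwise. The Kolmogorov distance is $\kappa$. However, $N_-(1)=0$ and $N_+(1)$ is binomial$(K,\kappa)$, so the FDR tends to one whenever $K\kappa\to\infty$. The growth conditions allow this regime: $\hat K$ may be a power of $n$ while $\underline s\asymp\log^8n$, and the bound in [4, Lemma 3.1] is then of order $(\log n)^{-1/6}$.

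## Proofs

### Three elementary lemmas

**Lemma 4.1 (Leave one out).** *Let $W_1,\dots,W_K$ be independent, and let $\lambda,\delta\ge0$. Suppose that $\Pr(W_k>t)\le\lambda\Pr(W_k<-t)+\delta$ for all $k\in\mathcal I_0$ and $t\ge0$. Then rule (2) satisfies $\mathrm E[\mathrm{FDP}]\le\alpha\lambda+K\delta$.*

*Proof.* Let $N^k_\pm$ be the counts with $W_k$ omitted, and define

$$\theta_k=\min\{t\ge0:\ 1+N^k_-(t)\le\alpha(1+N^k_+(t))\}.$$

This is independent of $W_k$. For $0\le t<W_k$, its criterion coincides with that in (2). Hence $W_k>\theta$ if and only if $W_k>\theta_k$, and in that case $\theta=\theta_k$. Conditioning on the other statistics and then using the definition of $\theta_k$ gives

$$\mathrm E[\mathrm{FDP}]=\sum_{k\in\mathcal I_0}\mathrm E\frac{1\{W_k>\theta_k\}}{1+N^k_+(\theta_k)}\le\alpha\lambda\,\mathrm E\sum_{k\in\mathcal I_0}\frac{1\{W_k<-\theta_k\}}{1+N^k_-(\theta_k)}+K\delta .$$

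For $0\le t<-W_k$, the criterion for $\theta_k$ reads $N_-(t)\le\alpha(1+N_+(t))$, which does not involve $k$. Let $\theta'$ be the first $t\ge0$ satisfying this inequality. On $\{W_k<-\theta_k\}$ we have $\theta_k=\theta'$ and $1+N_-^k(\theta_k)=N_-(\theta')$. The last sum thus has at most $N_-(\theta')$ nonzero terms, each equal to $1/N_-(\theta')$, so it is at most one. ∎

For $0<\phi\le\beta$ and $z\in\mathbb R^p$, define

$$g(x)=\frac1{1+e^{-x}},\qquad F(z)=\frac1\beta\log\sum_{j=1}^pe^{\beta z_j}.$$

Note that $0\le F(z)-\max_jz_j\le(\log p)/\beta$.

**Lemma 4.2 (Logistic comparison).** *Let $X=\sum_iX_i$ be a finite sum of independent centered vectors in $\mathbb R^p$ with $\mathrm Ee^{6\beta\|X_i\|_\infty}\le2$. Let $Y$ be a centered Gaussian vector in $\mathbb R^p$. Put*

$$\Delta=\max_{j,l}|\mathrm{Cov}(X_j,X_l)-\mathrm{Cov}(Y_j,Y_l)|,\qquad B=\max_j\sum_i(\mathrm EX_{ij}^6)^{1/2},$$

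*where $j,l$ index coordinates. For every $c\in\mathbb R$ and either sign, $f=g(c\pm\phi F)$ satisfies*

$$|\log\mathrm Ef(X)-\log\mathrm Ef(Y)|\le C(\phi\beta\Delta+\phi\beta^2B),$$

*with an absolute constant $C$.*

*Proof.* We have $g'=g(1-g)$, $g''=g'(1-2g)$ and $g'''=g'(1-6g+6g^2)$. All three are bounded by $g$ in absolute value.

Let $w_j=\partial_jF=e^{\beta(z_j-F)}$, a probability vector, and let $\nu_j=fw_j$, so that $\sum_j\nu_j=f$. The first three directional derivatives of $F$ are the mean, $\beta$ times the covariance, and $\beta^2$ times the third mixed central moment of the directions under $w$. If the directions have $L^3(w)$ norm at most $r$, Hölder's inequality bounds these by $r$, $\beta r^2$ and $8\beta^2r^3$. Also $\partial_{jl}F=\beta(w_j1\{j=l\}-w_jw_l)$. The chain rule therefore gives

$$\sum_{j,l}|\partial_{jl}f|\le3\phi\beta f,\qquad |D^3f[v,h,h]|\le12\phi\beta^2\sum_j\nu_j(|v_j|^3+|h_j|^3). \tag{3}$$

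In the sup norm, $\log f$ is $\phi$-Lipschitz and $\log w_j$ is $2\beta$-Lipschitz. Thus

$$e^{-3\beta\|h\|_\infty}\le\nu_j(z+h)/\nu_j(z)\le e^{3\beta\|h\|_\infty}. \tag{4}$$

Take $X$ and $Y$ independent. For $t\in[0,\pi/2]$, put $a=\cos t$, $b=\sin t$, $Z=aX+bY$ and $m(t)=\mathrm Ef(Z)$. Then

$$m'(t)=a\,\mathrm E\,Df(Z)[Y]-b\sum_i\mathrm E\,Df(Z)[X_i].$$

Gaussian integration by parts gives $\mathrm E\,Df(Z)[Y]=b\,\mathrm E\langle\mathrm{Cov}\,Y,\nabla^2f(Z)\rangle$. The corresponding error for $X_i$ is

$$R_i=\mathrm E\,Df(Z)[X_i]-a\,\mathrm E\,D^2f(Z)[X_i',X_i'],$$

where $X_i'$ is a copy of $X_i$ independent of everything else.

Expand both terms of $R_i$ about $V=Z-aX_i$, which is independent of $(X_i,X_i')$. The term $Df(V)[X_i]$ has mean zero, and the two terms in $D^2f(V)$ have equal means and cancel. By Taylor's theorem, (3), (4) and the Cauchy–Schwarz inequality,

$$|R_i|\le C\phi\beta^2\sum_j\mathrm E\nu_j(V)\;\mathrm E\big[e^{3\beta\|X_i\|_\infty}(|X_{ij}|^3+|X'_{ij}|^3)\big]\le C\phi\beta^2\sum_j\mathrm E\nu_j(V)\,(\mathrm EX_{ij}^6)^{1/2}.$$

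By (4) and Jensen's inequality,

$$\mathrm E\nu_j(Z)\ge\mathrm E\nu_j(V)\,\mathrm Ee^{-3\beta\|X_i\|_\infty}\ge\mathrm E\nu_j(V)/\sqrt2 .$$

Hence $\sum_i|R_i|\le C\phi\beta^2B\,m(t)$. It follows from (3) that

$$|m'(t)|=\Big|ab\,\mathrm E\langle\mathrm{Cov}\,Y-\mathrm{Cov}\,X,\nabla^2f(Z)\rangle-b\sum_iR_i\Big|\le C(\phi\beta\Delta+\phi\beta^2B)\,m(t).$$

Divide by $m(t)$ and integrate. ∎

**Lemma 4.3 (Gaussian hazard).** *Let $Y$ be a centered Gaussian vector whose coordinates have standard deviations $\sigma_j\ge\sigma>0$. For $x\in\mathbb R$ and $h\ge0$,*

$$\Pr(\max_jY_j>x-h)\le e^{h(\sigma+x_+)/\sigma^2}\Pr(\max_jY_j>x).$$

*Proof.* Write $Y_j=\sigma_j\langle v_j,\xi\rangle$, with $\xi$ standard Gaussian and $v_j$ unit vectors. Put $y=x-h$. Partition $\{\max_lY_l>y\}$ into cells $A_j$, according to the first index $j$ that maximizes $\langle v_l,\xi\rangle-y/\sigma_l$.

Since $\langle v_l,v_j\rangle\le1$, moving $\xi$ in the direction $v_j$ keeps it in $A_j$. Given the component of $\xi$ orthogonal to $v_j$, the cell is therefore empty or a half-line for $\langle v_j,\xi\rangle$, with endpoint at least $y/\sigma_j$. With $\bar\Phi$ the standard normal tail,

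$$\Pr(A_j,\ Y_j>x)\ge\frac{\bar\Phi(x/\sigma_j)}{\bar\Phi(y/\sigma_j)}\Pr(A_j)\ge e^{-h(\sigma+x_+)/\sigma^2}\Pr(A_j).$$

The last step uses the Mills-ratio bound $-(\log\bar\Phi)'(r)\le1+r_+$. Sum over $j$. ∎

### Proof of Lemma 3.1

Blocks with no admissible $s$ have $W_k=0$ and can be ignored, so assume $\underline s\le n$. Choose

$$\omega=\varepsilon^{-1/8},\qquad\phi=\omega\sqrt L,\qquad\beta=\phi L .$$

Then $\sqrt{\underline s}=\omega^4L^{7/2}$ and $\phi\le n$. Taking $c_0$ small makes $\omega$ as large as required.

**Step 1: finite maxima.** For $q=\infty$, let $U$ consist of the $2d$ signed coordinate vectors. For $q<\infty$, let $U$ be an $n^{-4}$-net, in the dual norm, of the dual unit sphere, with $|U|\le(3n^4)^d$. In both cases $\log|U|\le CL$, $C^{-1}\le\|u\|_2\le C$ for $u\in U$, and

$$(1-n^{-4})\|v\|_q\le\max_{u\in U}\langle u,v\rangle\le\|v\|_q .$$

Consider any deterministic interval that contains no change-point, and drop the index $k$. The mean score is constant on this interval, so it cancels from both statistics. For $j=(s,u)$, put

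$$X_j=\sum_ia_{is}\langle u,\boldsymbol\zeta_i^E\rangle,\qquad Y_j=\sum_i\xi_ia_{is}\langle u,\boldsymbol\zeta_i^O-\bar{\boldsymbol\zeta}^O_{i,s}\rangle .$$

The number $p$ of indices satisfies $\log p\le AL$ for a constant $A$. Let $S=\max_jX_j$ and $\tilde S=\max_jY_j$. Then $\tilde S\le\tilde T$ and

$$\Pr(T>S+1/\phi)\le Cn^{-2}. \tag{5}$$

Indeed, $T=S$ when $q=\infty$. Otherwise $0\le T-S\le n^{-4}T$ and $\mathrm ET\le\sum_i\mathrm E\|\boldsymbol\zeta_i^E\|_q\le Cn$, so Markov's inequality applies.

**Step 2: covariances.** Let $V_i$ be $\langle u,\boldsymbol\zeta_i^O\rangle$ or $\langle u,\boldsymbol\zeta_i^O\rangle\langle u',\boldsymbol\zeta_i^O\rangle$, with $u,u'\in U$. Let the deterministic weights $c_i$ satisfy $|c_i|\le1/\underline s$ and $\sum_i|c_i|\le1$. For any constant $A'\ge1$, there is a $C$ such that

$$\Big|\sum_ic_i(V_i-\mathrm EV_i)\Big|\le C\sqrt{L/\underline s} \tag{6}$$

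with probability at least $1-e^{-A'L}$.

To see this, note that $\Pr(|V_i|>x)\le Ce^{-\sqrt x/C}$. Truncation at a large multiple of $L^2$ thus changes some $V_i$ with probability at most $e^{-A'L}/2$, and changes each mean by at most $1/n$. The truncated sum has variance at most $C/\underline s$ and summands bounded by $CL^2/\underline s$. Bernstein's inequality bounds its deviation by $C(\sqrt{L/\underline s}+L^3/\underline s)$, outside an event of probability $e^{-A'L}/2$. Since $L^7\le\underline s\le n$, this proves (6).

Apply (6) to the one-sided averages and, using (1), to the products with weights $c_i=a_{is}a_{is'}$. Over all change-free intervals and all $s,s',u,u'$, there are at most $3n^4|U|^2\le e^{CL}$ such sums. For $A'$ large, (6) holds for all of them on an event $\mathcal E$ that is determined by $\mathcal Z^O$ and has probability at least $1-n^{-2}$. In particular, $\mathcal E$ covers every null block, however it was selected.

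Write $Y_j=\langle\xi,x_j-y_j\rangle$, where

$$x_j=(a_{is}\langle u,\boldsymbol\zeta_i^O\rangle)_i,\qquad y_j=(a_{is}\langle u,\bar{\boldsymbol\zeta}^O_{i,s}\rangle)_i .$$

The odd and even scores have the same law, so $\mathrm E\langle x_j,x_l\rangle=\mathrm{Cov}(X_j,X_l)$. On $\mathcal E$, both $|\langle x_j,x_l\rangle-\mathrm{Cov}(X_j,X_l)|$ and $\|y_j\|_2$ are at most $C\sqrt{L/\underline s}$. Hence $\|x_j\|_2\le C$, and the Cauchy–Schwarz inequality gives

$$\Delta:=\max_{j,l}|\mathrm{Cov}(Y_j,Y_l\mid\mathcal Z^O)-\mathrm{Cov}(X_j,X_l)|\le C\sqrt{L/\underline s}. \tag{7}$$

From now on, fix $\mathcal Z^O$ in $\mathcal E$ and a null block. All probabilities and expectations are conditional on $\mathcal Z^O$. The vectors $X$ and $Y$ are independent, and (5) still holds. By (1), (7) and Condition 3.1, $Y$ is centered Gaussian with variances in $[C^{-1},C]$.

**Step 3: the exchange.** We check the hypotheses of Lemma 4.2 for the summands $(a_{is}\langle u,\boldsymbol\zeta_i^E\rangle)_{s,u}$ of $X$. Their sup norms are at most $M_i/\sqrt{\underline s}$, where $M_i=\max_u|\langle u,\boldsymbol\zeta_i^E\rangle|$ satisfies $\mathrm Ee^{M_i/C}\le2|U|$. Jensen's inequality gives

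$$\mathrm Ee^{6\beta M_i/\sqrt{\underline s}}\le e^{C\beta L/\sqrt{\underline s}}\le e^{C/\omega^3}\le2 .$$

By (1), $B\le C\max_s\sum_i|a_{is}|^3\le C/\sqrt{\underline s}$. Together with (7), this gives

$$\phi\beta\Delta+\phi\beta^2B\le C\,\frac{\omega^2L^{5/2}+\omega^3L^{7/2}}{\sqrt{\underline s}}\le\frac C\omega .$$

Put $Q=\phi\{F(X)-F(Y)\}$, and let $Y'$ be an independent copy of $Y$. Apply Lemma 4.2 twice: first given $Y$, to replace $X$ by $Y'$, and then given $Y'$, to replace $Y$ by $X$. For every $c\in\mathbb R$,

$$\mathrm Eg(c+Q)\le e^{C/\omega}\,\mathrm Eg\big(c+\phi F(Y')-\phi F(Y)\big)\le e^{2C/\omega}\,\mathrm Eg(c-Q). \tag{8}$$

**Step 4: removing the smoothing.** We have $|Q-\phi(S-\tilde S)|\le A$. Fix $t\ge0$ and take $c=\log\omega+1+A-\phi t$. If $W>t$ and $T\le S+1/\phi$, then $c+Q\ge\log\omega$, so $g(c+Q)\ge\omega/(1+\omega)$. By (5),

$$\Pr(W>t)\le(1+1/\omega)\,\mathrm Eg(c+Q)+Cn^{-2}. \tag{9}$$

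For the other side of (8), choose $x_0=C\sqrt L$ so that $\Pr(\tilde S>x_0)\le n^{-2}$, by a Gaussian union bound. Lemma 4.3 at the point $\min(x,x_0)$ gives, for some $H\le C\sqrt L$,

$$\Pr(\tilde S>x-h)\le e^{Hh}\{\Pr(\tilde S>x)+n^{-2}\}\qquad(x\in\mathbb R,\ h\ge0). \tag{10}$$

Let $\Lambda$ be an independent variable with distribution function $g$, and put

$$h=(|\Lambda|+\log\omega+2+2A)/\phi .$$

The event $\Lambda<c-Q$ implies $\tilde S>S+t+1/\phi-h$. Apply (10) given $(X,\Lambda)$, and then (5):

$$\begin{aligned}\mathrm Eg(c-Q)=\Pr(\Lambda<c-Q)&\le\mathrm Ee^{Hh}\,\{\Pr(\tilde S>S+t+1/\phi)+n^{-2}\}\\&\le\mathrm Ee^{Hh}\,\{\Pr(W<-t)+Cn^{-2}\}.\end{aligned} \tag{11}$$

Since $H/\phi\le C/\omega$ and $\Lambda$ has exponential tails, $\mathrm Ee^{Hh}\le1+C\omega^{-1}\log\omega$. Combining (9), (8) and (11), and using $\omega^{-1}\log\omega\le C\varepsilon^{1/9}$, proves the lemma. ∎

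### Proofs of Theorem 3.1 and Corollary 3.1

If $\varepsilon>c_0$, the theorem holds by enlarging $C$. If $\underline s>n$, nothing is selected. Assume that neither case occurs.

Given $\mathcal Z^O$, the $W_k$ are independent, because they use disjoint sets of even observations and multipliers. The side-information version multiplies each $W_k$ by a nonnegative constant, which preserves both this independence and the inequality of Lemma 3.1. On $\mathcal E$, Lemma 4.1 with $\hat K\le n$ gives

$$\mathrm E[\mathrm{FDP}\mid\mathcal Z^O]\le\alpha(1+C\varepsilon^{1/9})+C/n .$$

Since $1/n\le\varepsilon\le\varepsilon^{1/9}$, Theorem 3.1 follows.

For the corollary, whenever there is at least one candidate,

$$\hat K\bar n\ge\sum_kn_k=\lceil(\hat\tau_{\hat K}+n)/2\rceil-\lceil\hat\tau_1/2\rceil\ge(n-1)/2 .$$

Either growth condition therefore implies $\varepsilon\to0$. In both cases $C$ does not depend on $n$. The exceptional probabilities $n^{-2}$ are summable, so the Borel–Cantelli lemma completes the proof. ∎

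## Conclusions

FDR control for the SD filter follows from a one-sided comparison of the two tails of each null statistic. A logistic test function yields that comparison through a single interpolation lemma. For independent observations with nondegenerate, sub-exponential scores at a fixed reference vector, this proves both FDR theorems of [4] under their stated growth conditions, with an explicit rate and for arbitrary candidates computed from the odd sample. The power results of [4] are not addressed here.
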